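# The transmission coefficient distribution of isotropic sparse random media from principal minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the isotropic random matrix model of Jin, Nadakuditi and Michielssen for a medium with $M$ modes and $N$ layers of $k$ point-like scatterers, in the regime $k/M\to0$, $kN/M\to c$. We give a short, elementary proof of their formula for the limiting transmission coefficient distribution, for an arbitrary distribution of scattering strengths. The proof estimates principal minors one scatterer at a time and then finds the dominant terms of the characteristic polynomial. It uses no free probability and yields almost sure convergence. The first two moments and, for scatterers of nonzero mean strength, the universal deep medium limit follow from one Taylor series.

## 1. Introduction

A thick disordered slab reflects most of the light that falls on it, yet a suitably shaped wavefront can cross it almost without loss. This prediction comes from the theory of Dorokhov [1] and Mello, Pereyra and Kumar [2] (DMPK), in which the transmission coefficients have a density proportional to $1/(\tau\sqrt{1-\tau})$. Nazarov [3] gave a physical argument for the universality of this shape; see [4] for a review.

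Jin, Nadakuditi and Michielssen [5] asked how the distribution depends on the individual scatterers. They modeled each layer by a transfer matrix with prescribed singular values and isotropically random singular vectors. Their main result is an explicit S-transform, and hence a fixed-point equation, for the limiting spectrum of the product. Their derivation combines Voiculescu's theorems on the S-transform [6] and on asymptotic freeness [7] with a perturbative functional inversion. It is formal at one point: asymptotic freeness concerns a fixed number of factors, whereas here that number grows with the dimension.

We know of no earlier complete proof for this model. The closest rigorous result we know is due to Lee [8], who settled a conjecture of Beenakker [9] on the analogous product of corank-one projections. That proof expands the increments of all trace moments, integrates them over the sphere, decouples them by a Poincaré inequality, and solves a triangular system of differential equations. It gives convergence rates, which we do not seek, and it uses that the factors are contractions, which transfer matrices are not. Cébron [10] treats related unitary products.

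In this paper we prove the formula of [5], including its extension to many scatterers per layer, from one observation. A stretch by $\sqrt t$ in a random direction of $\mathbb C^n$ multiplies a squared $m$-dimensional volume by about $1-p+pt$, where $p=m/n$. This factor does not depend on the earlier stretches, so there is no evolution equation to solve. Multiplying the factors gives the coefficients of the characteristic polynomial, and the fixed-point equation is the condition that locates its largest term.

The ingredients have precedents. Following volumes through an isotropic product is Newman's method for Lyapunov exponents [11], made quantitative by Hanin and Paouris [12]. Kargin [13] related this volume growth to the S-transform. The multiplicativity of expected normalized coefficients underlies finite free convolution [14]. The passage between coefficients and zeros goes back to Van Assche, Fano and Ortolani [15] and is developed in [16, 17]. We prove the few cases we need directly.

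Our results concern the isotropic model. That this model approximates the physical slab is a separate conjecture of [5], which we do not address.

We fix notation in Section 2, recall the transfer matrix in Section 3, and define the model in Section 4. Section 5 contains the theorem and its whole proof. Section 6 derives the moments and the deep medium limit. Two algebraic checks are left to the appendices.

## 2. Setup

A lossless slab carries $M$ propagating modes in each direction. The modal amplitudes $a_1^\pm,a_2^\pm\in\mathbb C^M$ on its two sides are related by a unitary scattering matrix:

$$
\begin{bmatrix}a_1^-\\ a_2^+\end{bmatrix}=\begin{bmatrix}S_{11}&S_{12}\\ S_{21}&S_{22}\end{bmatrix}\begin{bmatrix}a_1^+\\ a_2^-\end{bmatrix}. \tag{1}
$$

The *transmission coefficients* are the eigenvalues of $S_{21}^HS_{21}$, where $^H$ denotes the conjugate transpose.

For a probability measure $h$ on $(0,\infty)$, put

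$$
g(z)=\int\frac{dh(\lambda)}{z-\lambda},\qquad \xi(z)=zg(z)-1 .
$$

The *Cauchy transform* $g$ is analytic off $[0,\infty)$ and determines $h$ by Stieltjes inversion. The function $\xi$ maps $(-\infty,0)$ bijectively onto $(-1,0)$. The *S-transform* of $h$ is $\psi(z)=(1+z)/\big(z\,\xi^{-1}(z)\big)$ for $-1<z<0$.

## 3. Background: the transfer matrix

When $S_{12}$ is invertible, Eq. (1) defines the transfer matrix $T:(a_1^+,a_1^-)\mapsto(a_2^+,a_2^-)$, of size $n=2M$. As $\lambda$ runs through the eigenvalues $\lambda_1,\dots,\lambda_n$ of $T^HT$, the number

$$
\tau=\frac{4}{\lambda+\lambda^{-1}+2} \tag{2}
$$

runs twice through the transmission coefficients. This standard fact [4] is verified in Appendix A.

We write $h_M=\frac1n\sum_i\delta_{\lambda_i}$. As in [5], the *transmission coefficient distribution* $f_M$ of a model for $T$ is defined as the image of $h_M$ under the map (2).

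## 4. The isotropic model of a sparse medium

The medium has $N$ layers with $k\ge1$ scatterers each. A scatterer has a strength $\alpha\in[0,1)$, and we set $\theta=(1+\alpha)/(1-\alpha)$. The model is

$$
T=T_N\cdots T_1,\qquad T_i=U_iD_iV_i^H, \tag{3}
$$

where the $U_i$ and $V_i$ are Haar distributed $n\times n$ unitary matrices, independent of each other and of the strengths. The matrix $D_i$ is diagonal. Its first $r=2k$ entries are the numbers $\theta^{\pm1/2}$ of the scatterers in layer $i$, and the others equal $1$.

Let $\nu_M$ be the empirical distribution of the $kN$ strengths. We assume that, as $M\to\infty$,

$$
k/M\to0,\qquad kN/M\to c\in(0,\infty),\qquad \nu_M\to\nu\ \text{ weakly, almost surely}, \tag{4}
$$

where $\nu$ is any fixed probability measure on $[0,1)$. No moment condition is placed on $\theta$.

By Hoeffding's inequality and the Borel–Cantelli lemma, the last condition holds for independent strengths whose averaged law tends to $\nu$. Thus (4) covers both the single-scatterer layers of [5, Section 5] and the sparse layers of [5, Section 6.B].

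## 5. Characterizing the limiting distribution

For $-1<u<1$, define

$$
K(u)=c\int\frac{\alpha^2u}{1-\alpha^2u^2}\,d\nu(\alpha),\qquad X(u)=\operatorname{artanh}u+K(u). \tag{5}
$$

The function $K$ is odd and nondecreasing, so $X$ is an odd increasing bijection from $(-1,1)$ onto $\mathbb R$. The same integral defines $K$ analytically on $\Omega=(\mathbb C\setminus\mathbb R)\cup(-1,1)$.

**Theorem 1.** *In the model (3), under the assumptions (4), $h_M$ almost surely converges weakly to the unique probability measure $h$ on $(0,\infty)$ such that*

$$
\int\frac{e^{2x}\lambda-1}{e^{2x}\lambda+1}\,dh(\lambda)=X^{-1}(x),\qquad x\in\mathbb R. \tag{6}
$$

*Its S-transform is*

$$
\psi(z)=\exp\big(-2K(1+2z)\big), \tag{7}
$$

*and its Cauchy transform satisfies*

$$
\frac{g(z)}{zg(z)-1}=\exp\big(2K(1-2zg(z))\big),\qquad z\notin[0,\infty). \tag{8}
$$

*Consequently $f_M$ almost surely converges weakly to the image $f$ of $h$ under (2), and $\mathbb Eh_M\to h$, $\mathbb Ef_M\to f$.*

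Eqs. (7) and (8) are Eqs. (33) and (36) of [5] written in terms of $\alpha$; see Appendix B.

### 5.A. The principal minors

Let $e_m$ be the sum of the $m\times m$ principal minors of $T^HT$, so that $\prod_i(1+s\lambda_i)=\sum_{m=0}^ne_ms^m$. With $p=m/n$, define $R_m$ by

$$
e_m=R_m\binom nm\prod_t(1-p+pt), \tag{9}
$$

where $t$ runs over the $rN$ numbers $\theta^{\pm1}$. The lemma below controls $R_m$ uniformly in the strengths. We take $M$ large enough that $r<n$.

**Lemma 2.** *For every $m$, we have $\mathbb ER_m\le(1-r/n)^{-rN}$. If $m'=\min(m,n-m)>r$, then also $\mathbb ER_m^{-1}\le(1-r/m')^{-rN}$.*

*Proof.* Since $R_0=R_n=1$, let $0<m<n$. Condition on the strengths. Because $T_i=(U_iV_i^H)(V_iD_iV_i^H)$, layer $i$ consists of $r$ stretches $I+(\sqrt t-1)vv^H$, along the first $r$ columns $v$ of $V_i$, followed by a unitary matrix.

Start with a matrix $Y$ made of $m$ columns of the identity, and apply all these factors to it in turn. The determinant $\det(Y^HY)$ starts at $1$ and ends at the corresponding principal minor of $T^HT$. A unitary factor leaves it unchanged. A stretch adds the rank-one matrix $(t-1)Y^Hvv^HY$ to $Y^HY$, and so multiplies the determinant by

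$$
1-\beta+\beta t,\qquad \beta=v^HY(Y^HY)^{-1}Y^Hv=\|P_{\mathcal Y}v\|^2 .
$$

Here $P_{\mathcal Y}$ is the orthogonal projection onto the current column space $\mathcal Y$, which has dimension $m$. Hence $R_m$ is the average, over the $\binom nm$ starting matrices, of a product of $rN$ ratios

$$
\rho=\frac{1-\beta+\beta t}{1-p+pt}.
$$

Each $\rho$ is a convex combination, with nonrandom weights, of $\beta/p$ and $(1-\beta)/(1-p)$.

Now condition also on the earlier layers and the earlier columns of $V_i$. Then $\mathcal Y$ is fixed, and $v$ is uniform on the unit sphere of a subspace $\mathcal V$ of dimension $d\ge n-r+1$. Put $q=\dim(\mathcal Y\cap\mathcal V)\ge m-r+1$. We have $\beta\ge\|P_{\mathcal Y\cap\mathcal V}v\|^2$, and for $m>r$ the right side is a $\mathrm{Beta}(q,d-q)$ variable, equal to $1$ if $q=d$. Therefore

$$
\mathbb E\beta=\frac{\operatorname{tr}(P_{\mathcal Y}P_{\mathcal V})}{d}\le\frac{m}{n-r},
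\qquad\text{and, if } m>r,\qquad
\mathbb E\beta^{-1}\le\frac{d-1}{q-1}\le\frac{n}{m-r}.
$$

Replacing $\mathcal Y$ by $\mathcal Y^\perp$ gives the same bounds for $1-\beta$, with $n-m$ in place of $m$. By convexity of $s\mapsto s^{\pm1}$, the conditional means satisfy $\mathbb E\rho\le(1-r/n)^{-1}$ and, if $m'>r$, $\mathbb E\rho^{-1}\le(1-r/m')^{-1}$. These bounds multiply over the $rN$ stretches by successive conditioning. By convexity again, they pass to the average $R_m$. ∎

### 5.B. The dominant terms

*Proof of Theorem 1.* Fix $x\in\mathbb R$, and put $w_m=e^{2xm}e_m$ and $u_m=2m/n-1$. Logarithmic differentiation of $\prod_i(1+e^{2x}\lambda_i)=\sum_mw_m$ gives

$$
\int\frac{e^{2x}\lambda-1}{e^{2x}\lambda+1}\,dh_M(\lambda)=\frac{\sum_mu_mw_m}{\sum_mw_m}. \tag{10}
$$

We show that the weights concentrate where $u_m$ is near $u_*=X^{-1}(x)$.

Let $m_*=\lfloor n(1+u_*)/2\rfloor$. Since $r=o(n)$ and $rN=O(n)$, Lemma 2 bounds the mean of $R_{m_*}^{-1}+\sum_mR_m$ by $e^{o(n)}$. By Markov's inequality and the Borel–Cantelli lemma, $\max_mR_m/R_{m_*}\le e^{o(n)}$ almost surely.

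The other factors in (9) are explicit:

$$
(1-p+p\theta)(1-p+p/\theta)=\frac{1-\alpha^2u_m^2}{1-\alpha^2},\qquad \binom nm=e^{n\mathcal H(u_m)+O(\log n)},
$$

where $\mathcal H(u)=-\frac{1+u}2\log\frac{1+u}2-\frac{1-u}2\log\frac{1-u}2$. So almost surely, uniformly in $m$,

$$
\frac{w_m}{w_{m_*}}\le\exp\Big(n\big[\varphi_M(u_m)-\varphi_M(u_{m_*})\big]+o(n)\Big), \tag{11}
$$

where

$$
\varphi_M(u)=xu+\mathcal H(u)+\frac{kN}{n}\int\log(1-\alpha^2u^2)\,d\nu_M(\alpha).
$$

The functions $\varphi_M$ are concave on $[-1,1]$. For $|u|<1$ the integrand is bounded and continuous in $\alpha$, and $kN/n\to c/2$. Thus $\varphi_M$ converges on $(-1,1)$, locally uniformly by concavity, to a function with derivative $x-X(u)$. This limit has its only maximum at $u_*$.

For each small $\delta>0$ there is therefore an $\eta>0$ such that, for large $M$, the inequality $\varphi_M(u)\le\varphi_M(u_{m_*})-\eta$ holds at $u=u_*\pm\delta$. By concavity it holds whenever $|u-u_*|\ge\delta$. By (11), the terms with $|u_m-u_*|\ge\delta$ carry a vanishing fraction of the weight. Hence (10) tends to $X^{-1}(x)$ almost surely.

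### 5.C. Identifying the limit

Almost surely, this convergence holds for all rational $x$ at once. The integrand in (10) is continuous on the compact interval $[0,\infty]$. Every subsequential limit $h$ of $h_M$ on that interval therefore satisfies (6), first for rational $x$ and then, by continuity, for all $x$. Letting $x\to\pm\infty$ shows that $h$ has no mass at $0$ or $\infty$.

With $z=-e^{-2x}$, the left side of (6) is

$$
u=\int\frac{\lambda+z}{\lambda-z}\,dh(\lambda)=1-2zg(z). \tag{12}
$$

So (6) determines $g$ on the negative axis, and hence determines $h$. This proves $h_M\to h$.

Exponentiating $2x=2X(u)$ gives $-\frac1z=\frac{1+u}{1-u}e^{2K(u)}$, which is (8) for $z<0$. The left side of (8) equals $\psi(\xi(z))$, and $u=-1-2\xi(z)$, so (7) follows. For nonreal $z$, the imaginary part of (12) has the sign of $\operatorname{Im}z$. Thus $u\in\Omega$ for all $z\notin[0,\infty)$, both sides of (8) are analytic there, and (8) extends by the identity theorem.

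The last assertions follow from the continuity of (2) and bounded convergence. ∎

## 6. Properties of the limiting distribution

Put $y=\frac12\log\lambda$. Then (2) and (6) read

$$
\tau=\operatorname{sech}^2y=\tanh'y,\qquad G(x):=X^{-1}(x)=\int\tanh(x+y)\,dh .
$$

All derivatives of $\tanh$ are bounded, so we may differentiate under the integral. Direct calculation gives

$$
\frac{d^2}{dy^2}\tau^j=4j^2\tau^j-2j(2j+1)\tau^{j+1}. \tag{13}
$$

With $B_j=\int\alpha^j\,d\nu$, Eq. (5) has the expansion

$$
X(u)=\sum_{j\ge0}\Big(\frac1{2j+1}+cB_{2j+2}\Big)u^{2j+1}=au+bu^3+\cdots, \tag{14}
$$

where $a=1+cB_2$ and $b=\frac13+cB_4$.

### 6.A. The first two moments

Write $\mathbb E[\tau^j]=\int\tau^j\,df$. Inverting (14) gives $G(x)=x/a-bx^3/a^4+O(x^5)$. On the other hand, $G'(0)=\mathbb E[\tau]$, and (13) gives $G'''(0)=4\mathbb E[\tau]-6\mathbb E[\tau^2]$. Therefore

$$
\mathbb E[\tau]=\frac1{1+cB_2},\qquad \frac{\mathbb E[\tau^2]}{\mathbb E[\tau]}=\frac23+\frac{1+3cB_4}{3(1+cB_2)^3}. \tag{15}
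$$

If $B_2>0$, the ratio tends to $2/3$ as $c\to\infty$. This proves Eqs. (40) and (46) of [5].

### 6.B. Universality in the deep medium limit

The same series gives the whole DMPK shape, which [5] compares with the model through the first two moments.

**Corollary 3.** *Fix $\nu$ with $B_2>0$, and let $f$ be the limit in Theorem 1. As $c\to\infty$,*

$$
(1+cB_2)\,\tau\,df(\tau)\longrightarrow\frac{d\tau}{2\sqrt{1-\tau}}\qquad\text{weakly on }[0,1].
$$

*Proof.* By (13), $\tanh^{(2l+1)}y=\tau Q_l(\tau)$, where $Q_l$ is a polynomial of degree exactly $l$. The $Q_l$ span the polynomials, so it suffices to integrate them against both sides.

The left side gives $aG^{(2l+1)}(0)$, which is $1$ for $l=0$. The series $X(u)/a=u+\cdots$ has all its coefficients in $[0,1]$. Each coefficient of its inverse series $G(ax)$ is a fixed polynomial in these, and so stays bounded as $c\to\infty$. Hence $aG^{(2l+1)}(0)=O(a^{-2l})\to0$ for $l\ge1$.

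Since $|d\tau|=2\tau\sqrt{1-\tau}\,dy$ for $y>0$, the right side gives $\int_0^\infty\tanh^{(2l+1)}y\,dy$. This is also $1$ for $l=0$ and $0$ for $l\ge1$. ∎

In particular, for fixed $0<\varepsilon<1$, we have $f([1-\varepsilon,1])\sim\operatorname{artanh}(\sqrt\varepsilon)/(cB_2)$ as $c\to\infty$. Deep media in this model therefore support nearly perfect transmission.

## Appendices

### A. Derivation of Eq. (2)

Let $A=T^HT$ and $\Sigma=\operatorname{diag}(I,-I)$, and let double subscripts denote $M\times M$ blocks. Conservation of power says that $T^H\Sigma T=\Sigma$. Hence $T^{-1}=\Sigma T^H\Sigma$, $A^{-1}=\Sigma A\Sigma$ and $A\pm\Sigma=T^H(I\pm\Sigma)T$. It follows that

$$
A+A^{-1}+2I=2\operatorname{diag}(A_{11}+I,\,A_{22}+I)=4\operatorname{diag}(T_{11}^HT_{11},\,T_{22}^HT_{22}).
$$

Setting $a_1^+=0$ in (1) gives $T_{22}=S_{12}^{-1}$. Setting $a_2^-=0$ gives $T_{11}^H=(T^{-1})_{11}=S_{21}^{-1}$. So

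$$
4(A+A^{-1}+2I)^{-1}=\operatorname{diag}(S_{21}^HS_{21},\,S_{12}S_{12}^H).
$$

By unitarity the two blocks are $I-S_{11}^HS_{11}$ and $I-S_{11}S_{11}^H$, which have the same eigenvalues.

### B. Agreement with the formulas of [5]

Eq. (33) of [5] reads

$$
\psi(z)=\exp\Big(-c\,\frac{\widetilde\xi(1+1/z)}{z(z+1)}\Big),\qquad
\widetilde\xi(s)=s\int\Big[\frac{1/2}{s-\theta}+\frac{1/2}{s-1/\theta}-\frac1{s-1}\Big]d\nu .
$$

For $s=1+1/z$ and $w=1+2z$, we have

$$
\frac1{z(z+1)}\Big(\frac s{s-\theta}-\frac s{s-1}\Big)=\frac{\theta-1}{1-(\theta-1)z}=\frac{2\alpha}{1-\alpha w}.
$$

Replacing $\theta$ by $1/\theta$ changes the sign of $\alpha$. The average of the two expressions is $2\alpha^2w/(1-\alpha^2w^2)$, so the exponent is $-2K(w)$, as in (7).

Substituting $zg-1$ for $z$ gives Eq. (36) of [5], where the printed factor $zg+1$ should read $zg-1$. The second moment in (15) differs from the one obtained from the printed Eqs. (70b)–(70c) of [5]; for example, $c^2B_4$ in (70b) should read $c^2B_2^2$.
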